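# Reswitching of Vintages in a Capital Accumulation Model: Limits on the Comparative Statics of Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stationary stock of capital in the vintage model of Barucci and Gozzi. Revenue is linear, adjustment costs are quadratic, and productivity and costs do not increase with age. We restrict attention to technologies whose optimal investment is nonincreasing in age and whose stock is positive, so that the stock has at most one peak.

On a compact interval of discount rates $[\rho_-,\rho_+]$, the age of the peak can approximate any positive continuous function of the discount rate. We then determine how large such reversals can be. Suppose that, as the discount rate grows, the ratio of the stock at an older age to the stock at a younger age rises from $1/M$ to $M>1$ on $n$ separate occasions. With reversible investment, the supremum of $M-1$ decays exponentially in $n$, at a rate that we compute. With irreversible investment, the pattern is possible if and only if
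$$\frac{\rho_++\mu}{\rho_-+\mu}>T_{n-1}(M)^2,$$
where $\mu$ is the decay rate of capital and $T_{n-1}$ is the Chebyshev polynomial. If concave revenue and an unbounded range of ages are allowed, every $n$ and $M$ are possible.

**Key words:** Vintage Capital, Technology Diffusion, Reswitching, Irreversible Investment, Comparative Statics.

**Classifications:** (JEL) C61, E22, O33; (AMS) 41A20, 49K40, 91B38.

## 1 Introduction

This paper asks how much can be said about the effect of impatience on the age composition of a firm's capital. In [Barucci and Gozzi, 1996] a firm buys capital goods of every age. It pays adjustment costs on all of them and an innovation cost on the newest. If investment decreases with age, the stationary stock either decreases with age or has a single peak. The age $s_0$ of the peak measures the lag with which a technology diffuses.

Barucci and Gozzi examine how $s_0$ depends on the discount rate $\rho$, the speed of ageing $\lambda$ and the decay rate $\mu$. They argue that $s_0$ falls with each parameter just below the value at which the peak disappears. They leave open how far this behavior extends, and report numerical evidence for exponential data.

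The model was later developed in [Barucci and Gozzi, 2001, Feichtinger et al., 2006]. The closest work is [Faggian et al., 2021], which characterizes the stationary stock under concave revenue and gives a sensitivity analysis for particular data. We know of no result that describes the possible responses to $\rho$ over the whole class of technologies.

The question is related to the reswitching of techniques. It is classical that the cost ranking of two techniques can change several times with the interest rate, and that Descartes' rule of signs limits the number of changes; see [Samuelson, 1966, Bruno et al., 1966]. Here the two alternatives are the same machine at two ages, and a single decreasing productivity profile determines the return on both. We also ask for the *size* of the reversals.

Our first results concern the peak. Under the hypotheses of Barucci and Gozzi, $s_0$ can approximate any positive continuous function of $\rho$ on a compact interval. The same is true of $\lambda$, after a large constant is added to the function. The decay rate behaves differently: the peak can be at a given age $a$ for only $O(1+a)$ values of $\mu$ in a compact interval, and this order is attained.

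Our main results concern $n$ successive rises, from $1/M$ to $M$, of the ratio between the stocks at two ages. The answer depends on the version of the model.

- With reversible investment, the supremum of $M-1$ lies between $c\tau^{2n}/n$ and $C\tau^{2n}$ for large $n$. The number $\tau<1$ is given by elliptic integrals.
- With irreversible investment, the supremum of $M$ for $n\ge2$ is exactly $\cosh(X/(n-1))$, where $\cosh^2X=(\rho_++\mu)/(\rho_-+\mu)$. Thus $M-1$ can be of order $n^{-2}$.
- With concave revenue and an unbounded range of ages, there is no bound.

The tools are classical. We use Walsh's theorem on polynomial approximation and Zolotarev's extremal rational functions. The upper bound for reversible investment follows the Blaschke product method of [Fisher and Micchelli, 1980].

Section 2 recalls the model and Section 3 studies the age of the peak. Sections 4, 5 and 6 treat reversible investment, irreversible investment and concave revenue. The Appendix contains the analytic facts used in the proofs.

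## 2 The Model

The stock $k(t,s)$ of goods of age $s\in[0,\bar s]$ evolves according to
$$\partial_tk+\lambda\,\partial_sk+\mu k=u(t,s),\qquad k(t,0)=v(t).$$
Here $v$ is investment in new goods and $u$ is investment in vintage goods. Given $\rho,\lambda,\mu>0$, the firm maximizes
$$\int_0^\infty e^{-\rho t}\Big[-\beta_0v^2+\int_0^{\bar s}\big(\alpha(s)k-q(s)u-\beta(s)u^2\big)\,ds\Big]dt .$$

**Assumption 2.1** *A technology consists of $\bar s\in(0,\infty]$, $\beta_0>0$ and nonnegative, nonincreasing $C^2$ functions $\alpha,\beta,q$. The function $\alpha$ is integrable, $\alpha(0)>0$, $\alpha(\bar s)=0$, and $\inf\beta>0$.*

For finite $\bar s$ this implies Assumption 4.1 of [Barucci and Gozzi, 1996]. We extend $\alpha$ by zero beyond $\bar s$. By Sections 4 to 7 of that paper, optimal investment does not depend on time and is determined by
$$\bar\alpha(s)=\int_0^\infty e^{-(\rho+\mu)t}\alpha(s+\lambda t)\,dt,\qquad v=\frac{\lambda\bar\alpha(0)}{2\beta_0},\qquad u^*(s)=\frac{\bar\alpha(s)-q(s)}{2\beta(s)} .\tag{1}$$
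We have $u=u^*$ if investment is reversible, and $u=\max(u^*,0)$ if it is irreversible. With $m=\mu/\lambda$, the stationary stock is
$$k(s)=ve^{-ms}+\frac1\lambda\int_0^se^{-m(s-\sigma)}u(\sigma)\,d\sigma .\tag{2}$$
Since $\lambda k'=u-\mu k$, we obtain
$$\lambda e^{ms}k'(s)=u(0)-\mu v+\int_0^se^{m\sigma}u'(\sigma)\,d\sigma .\tag{3}$$

**Definition 2.2** *A technology is regular at $(\rho,\lambda,\mu)$ if $u^*$ is nonincreasing, $u^*(0)\ge0$, and $k$ is positive.*

These are the conditions under which Barucci and Gozzi describe the shape of the stock in their Proposition 6.3. For a regular technology the right side of (3) is nonincreasing, so $k$ has at most one peak. We write $s_0$ for its first maximum point.

**Definition 2.3** *Fix $\lambda$, $\mu$ and $I=[\rho_-,\rho_+]$, with $0<\rho_-<\rho_+$. A technology has $n$ reversals with margin $M>1$ on $I$ if there are ages $0<a<b$ and rates*
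$$\rho_1<\rho_1'<\rho_2<\dots<\rho_n<\rho_n'\quad\text{in } I$$
*such that $k(b)\le k(a)/M$ at each $\rho_j$, and $k(b)\ge Mk(a)$ at each $\rho_j'$.*

In each reversal, a rise of the discount rate shifts the stock toward the older good.

When $\lambda$ is fixed we may take $\lambda=1$, by dividing ages and $\beta_0$ by $\lambda$. We write $r=\rho+\mu$ and $r_\pm=\rho_\pm+\mu$. The Laplace transform of $h$ is $\hat h(z)=\int_0^\infty e^{-zt}h(t)\,dt$. Let
$$\mathcal L=\{\hat h-c:\ h \text{ bounded, nonnegative and nonincreasing},\ c\in\mathbb R\}.$$
As functions of $r$, both $v$ and $u^*(s)$ belong to $\mathcal L$. So does $k(s)$, when $\mu$ is fixed and investment is reversible. Lemma A.1 gives the properties of $\mathcal L$ that we need.

## 3 The age of the peak

In this section investment is reversible. All the examples come from one family.

Let $\gamma,S>0$. Let $w\in C^2[0,\infty)$ vanish on $[0,S+1]$ and satisfy
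$$|w|+|w'|/\gamma\le1/2 .\tag{4}$$
Put $\alpha(s)=e^{-\gamma s}(1-w(s))$ and $q=0$. By (4), $\alpha$ is positive and decreasing. Choose $\beta$ so that $2\beta=e^{-\gamma s}$ on $[0,S]$, $-\gamma\le\beta'/\beta\le0$ on $[S,S+1]$, and $\beta$ is constant afterwards. Define
$$z=\frac{\rho+\mu}{\lambda}+\gamma,\qquad \kappa=1-\frac{\lambda\mu\beta(0)}{\beta_0},\qquad \Gamma(s)=\frac{\kappa/z}{\kappa+z\int_0^se^{(z+m)\sigma}d\sigma}.$$

**Lemma 3.1** *Let $\kappa>0$. For $s\le S$, the derivative $k'(s)$ has the sign of $\Gamma(s)-\hat w(z)$. If $\hat w(z)>0$, the technology is regular.*

**Proof.** For $s\le S+1$, formula (1) gives
$$\lambda u^*(s)=\frac{e^{-\gamma s}}{2\beta(s)}\Big(\frac1z-e^{zs}\hat w(z)\Big).$$
Also $u^*(0)-\mu v=\kappa u^*(0)$. Hence, for $s\le S$, (3) becomes
$$\lambda^2e^{ms}k'(s)=\kappa\Big(\frac1z-\hat w(z)\Big)-z\hat w(z)\int_0^se^{(z+m)\sigma}d\sigma,$$
which proves the first claim.

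If $\hat w(z)>0$, then on $[0,S+1]$ the function $u^*$ is a product of positive nonincreasing factors. Afterwards it is a constant multiple of the nonincreasing function $\bar\alpha$. Finally $u^*\ge0$ and $v>0$, so $k>0$. ∎

To make $\bar s$ finite, multiply $\alpha$ by a smooth nonincreasing cutoff that equals $1$ on a long interval. This preserves the monotonicity of $\alpha$, which was the only purpose of (4). The lemma then holds for the modified $w$, whose transform is as close to $\hat w$ as we wish on compact subsets of $(0,\infty)$. The constructions below rest on strict inequalities, so they survive this step.

**Theorem 3.2** *Let $I\subset(0,\infty)$ be a compact interval, let $\varphi:I\to(0,\infty)$ be continuous, and let $\varepsilon>0$.*

*(i) Fix $\lambda$ and $\mu$. There is a technology with $\bar s<\infty$, regular for all $\rho\in I$, such that $|s_0(\rho)-\varphi(\rho)|<\varepsilon$ on $I$.*

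*(ii) Fix $\rho$ and $\mu$. For every sufficiently large $L$ there is a technology with $\bar s<\infty$, regular for all $\lambda\in I$, such that $|s_0(\lambda)-L-\varphi(\lambda)|<\varepsilon$ on $I$.*

**Proof.** We may assume $\varepsilon<\min\varphi$. Let $\psi$ be the target, that is, $\varphi$ or $L+\varphi$, and take $S=\max\psi+\varepsilon$. The function $\Gamma$ is positive and strictly decreasing. By Lemma 3.1 it is therefore enough to arrange that
$$\Gamma(\psi+\varepsilon)<\hat w(z)<\Gamma(\psi-\varepsilon)\quad\text{on } I.\tag{5}$$

(i) Take $\gamma=1$. By the choice of $\beta_0$, the number $\kappa$ can be any point of $(0,1)$. As $\kappa\to0$,
$$\frac{\Gamma(s)}{\kappa}\to\Gamma_0(s)=\Big(z^2\int_0^se^{(z+m)\sigma}d\sigma\Big)^{-1},$$
uniformly for $\rho\in I$ and $s\in[\min\varphi-\varepsilon,S]$. The map $\rho\mapsto z$ is one-to-one, so Lemma A.2 gives $w_0\in C_c^\infty(S+1,S+2)$ with
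$$\Gamma_0(\varphi+\varepsilon)<\hat w_0(z)<\Gamma_0(\varphi-\varepsilon).$$
For small $\kappa$, the function $w=\kappa w_0$ satisfies (4) and (5).

(ii) Put $x=(\rho+\mu)/\lambda$ and $\nu=\mu/(\rho+\mu)$, so that $m=\nu x$. Let $[x_-,x_+]$ be the range of $x$. Take $\gamma=1/L$, and fix $\beta_0$ so that $\kappa\ge1/2$ on $I$. As $L\to\infty$,
$$e^{(z+m)L}\,\Gamma(L+s)\to\Gamma_1(s)=\kappa\,(x+m)\,x^{-2}e^{-(x+m)s},$$
uniformly for $\lambda\in I$ and bounded $s$. By Lemma A.2 there is $w_0\in C_c^\infty(0,1)$ with
$$\Gamma_1(\varphi+\varepsilon)<e^{-\nu}\hat w_0(x)<\Gamma_1(\varphi-\varepsilon).$$

A single translate of $w_0$ is too large to satisfy (4), so we use a combination of translates. Apply Theorem A.3 to the function equal to $0$ near the disc $|\zeta|\le e^{x_-/2}$ and to $1$ near the segment $[e^{x_-},e^{x_++1}]$. We obtain polynomials $P(\zeta)=\sum c_j\zeta^j$ of degree at most $\sqrt L$ that tend to $1$ uniformly on the segment. By symmetry their coefficients may be taken real. Cauchy's estimate on the disc gives $\sum|c_j|\le C\theta^{\sqrt L}$ for some $\theta<1$. Set
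$$w(s)=\sum_jc_j\,w_0\big(s-(1+\nu)L+j\big).$$
For large $L$ this function vanishes on $[0,S+1]$ and satisfies (4). Since $(z+m)L=(1+\nu)zL-\nu$,
$$e^{(z+m)L}\hat w(z)=e^{-\nu}P(e^z)\hat w_0(z)\to e^{-\nu}\hat w_0(x)$$
uniformly on $I$. Hence (5) holds for large $L$. ∎

**Remark 3.3** These examples have $u^*\ge0$, so they also apply under irreversibility. The choice $q=0$ is not essential. A small constant price adds the small nonincreasing function $-q/(2\beta)$ to $u^*$, and this preserves the conclusions.

For the decay rate there is an obstruction. Fix $\rho$, $\lambda$ and a nondegenerate compact interval $I\subset(0,\infty)$. Let $N(a)$ be the supremum, over technologies with $\bar s>a$, of the number of $\mu\in I$ at which the technology is regular and $k'(a)=0$.

**Theorem 3.4** *There are $c,C>0$, depending only on $\rho,\lambda,I$, such that $N(a)\le C(1+a)$ for all $a>0$, and $N(a)\ge ca$ for all large $a$.*

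**Proof.** Take $\lambda=1$. Write $u_\sigma(r)$ for $u^*(\sigma)$ as a function of $r$, and put
$$K(\mu)=e^{-\mu a}v(\rho+\mu)+\int_0^ae^{-\mu(a-\sigma)}u_\sigma(\rho+\mu)\,d\sigma,\qquad \Psi(\mu)=u_a(\rho+\mu)-\mu K(\mu).$$
Thus $K=k(a)$ and $\Psi=k'(a)$. Both functions are holomorphic for $\operatorname{Re}\mu>-\rho$.

Let $\mu_1<\dots<\mu_N$, with $N\ge2$, be values of the kind counted. At $\mu_N$ the stock is positive and nondecreasing on $[0,a]$, so $u_\sigma>0$ for $\sigma\le a$. The same inequality then holds for all $\mu\in[0,\mu_N]$, and $K$ is decreasing there.

By Rolle's theorem, $\Psi'(\mu_*)=0$ for some $\mu_*\in(\mu_{N-1},\mu_N)$. Put
$$x=\rho+\mu_*,\qquad \|F\|=F(x)+|F'(x)|,\qquad P=\Psi(0)=u_a(\rho)>0.$$
Since $u_a$ is convex and nonincreasing, $P\ge u_a(x)+\mu_*|u_a'(x)|$. Hence $\|u_a\|\le CP$. Moreover,
$$K(\mu_*)\le K(\mu_{N-1})=\frac{u_a(\rho+\mu_{N-1})}{\mu_{N-1}}\le CP,\qquad \mu_*|K'(\mu_*)|=|u_a'(x)|+K(\mu_*)\le CP .$$
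All the terms in $K'(\mu_*)$ have the same sign, so
$$\|v\|+\int_0^a\|u_\sigma\|\,d\sigma\le e^{\mu_*a}\big(K(\mu_*)+|K'(\mu_*)|\big)\le Ce^{Ca}P .$$

Let $\Delta$ be the disc with diameter $[-\rho/2,\,1+\max I]$. Lemma A.1(ii) now gives $|\Psi|\le Ce^{Ca}P$ on $\Delta$. Divide $\Psi$ by the Blaschke factors of $\Delta$ that vanish at $\mu_1,\dots,\mu_N$. At $\mu=0$ each factor has modulus at most a fixed $\theta<1$. The maximum principle gives $P\le Ce^{Ca}P\,\theta^N$, so $N\le C(1+a)$.

For the lower bound, use Lemma 3.1 with $\gamma=1$, $S=a\ge1$ and $\kappa\ge1/2$ on $I$. Let $J=\rho+1+I$ be the range of $z$. Take $B_d$ and $p_d$ from Theorem A.4 and (9), and put $w(s)=p_d(s-a-1)$. Then (4) holds, and
$$e^{az}\hat w(z)=\frac{e^{-z}B_d(z)}{(1+z)^4},\qquad 0<e^{az}\Gamma(a)\le Ce^{-a\min I}.$$
Let $d=\lceil ca\rceil$, with $c$ small and $a$ large. At the $d+1$ alternation points of $B_d$, the first quantity exceeds the second in modulus. So $\hat w(z)=\Gamma(a)>0$ for at least $d$ values of $\mu\in I$. By Lemma 3.1, each of them is counted in $N(a)$. ∎

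The analogue of Theorem 3.2(i) is therefore false for $\mu$. A function that crosses the level $a$ sufficiently often cannot be approximated by $s_0(\mu)$.

## 4 Reversible investment

Theorem 3.2 allows the peak to move back and forth any number of times, but says nothing about its height. We now measure the size of the reversals.

Fix $\lambda$, $\mu$ and $I=[\rho_-,\rho_+]$. Let $M_n$ be the supremum of the margins of $n$ reversals, over all technologies that are regular throughout $I$. Put
$$\tau=\exp\Big(-\pi\,\frac{\mathbf K(\ell)}{\mathbf K(\sqrt{1-\ell^2})}\Big),\qquad \ell=\frac{r_-}{r_+},\qquad \mathbf K(\ell)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-\ell^2\sin^2\theta}} .\tag{6}$$

**Theorem 4.1** *Let investment be reversible. There are $c,C>0$ such that, for all large $n$,*
$$\frac cn\,\tau^{2n}\le M_n-1\le C\,\tau^{2n}.$$
*The lower bound is achieved with $\bar s<\infty$, constant $\beta$ and $q=0$. It holds at any prescribed ages $0<a<b$, with $c$ depending on them.*

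**Proof.** Take $\lambda=1$.

*Upper bound.* Let $F_a,F_b\in\mathcal L$ be the two stocks as functions of $r$. Put $f=F_b-F_a$ and $D=|F_a'(r_+)|+|F_b'(r_+)|$. Convexity and positivity give
$$F_a(r)+F_b(r)\ge D\,(r_+-r)\quad\text{on }[r_-,r_+].$$
By Lemma A.1(ii), the function
$$g(z)=\frac{z\,(f(z)-f(r_+))}{(z-r_+)(z+r_+)^2}$$
satisfies $|g(z)|\le4D/|z+r_+|$ for $\operatorname{Re}z>0$. So $g$ belongs to the Hardy space $H^2$ of this half-plane, with norm at most $CD$.

Let $d=2n-4$, and let $B_d$ be the function of Theorem A.4 for $[r_-,r_+]$, with zeros $z_j$. The orthogonal complement of $B_dH^2$ consists of the functions $P(z)/\prod_j(z+z_j)$ with $\deg P<d$. Hence
$$g=\frac{P}{\prod_j(z+z_j)}+B_d\,g_1,\qquad \|g_1\|_{H^2}\le CD .$$
The polynomial $P$ is real by symmetry. Point evaluations on $[r_-,r_+]$ are uniformly bounded on $H^2$, so $|g_1|\le CD$ there. It follows that the rational function
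$$\tilde f(z)=f(r_+)+\frac{(z-r_+)(z+r_+)^2P(z)}{z\prod_j(z+z_j)}$$
satisfies
$$|f-\tilde f|\le C\tau^dD\,(r_+-r)\le C\tau^d(F_a+F_b)\quad\text{on }[r_-,r_+].$$

Suppose that there are $n$ reversals with margin $M$. Then $f$ alternates in sign at $2n$ points, at each of which
$$|f|\ge\frac{M-1}{M+1}\,(F_a+F_b).$$
The numerator of $\tilde f$ has degree at most $d+2=2n-2$, so $\tilde f$ cannot alternate in sign at $2n$ points. Therefore $(M-1)/(M+1)\le C\tau^{2n-4}$, which gives the upper bound for large $n$.

*Lower bound.* Take $\gamma=1/n$, $2\beta=1$, $q=0$ and $\alpha=e^{-\gamma s}(1-w)$, where $w$ vanishes on $[0,b]$ and satisfies (4). This technology is regular at every discount rate. With $z=r+\gamma$, we have $u^*(s)=e^{-\gamma s}/z-e^{rs}\hat w(z)$ for $s\le b$. With $\kappa=1-\mu/(2\beta_0)$, formula (3) gives
$$e^{\mu s}k'(s)=\frac1z\Big[\kappa-\gamma\int_0^se^{(\mu-\gamma)\sigma}d\sigma\Big]-\hat w(z)\Big[\kappa+r\int_0^se^{(\mu+r)\sigma}d\sigma\Big].$$

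Choose $\kappa$ so that the first bracket has integral zero against $e^{-\mu s}ds$ on $[a,b]$. This value is positive, does not depend on $r$, and is $O(1/n)$. For large $n$ it therefore corresponds to some $\beta_0>0$. We obtain
$$k(b)-k(a)=-W(r)\,\hat w(r+\gamma),$$
where $W\ge c>0$ and $0<k(a),k(b)\le C$, uniformly in $n$ and in $r\in[r_-,r_+]$.

Now take $w(s)=\pm\gamma\,p_{2n-1}(s-b)$, where $p_{2n-1}$ is given by (9) for the interval $[r_-+\gamma,r_++\gamma]$. Then (4) holds. The constant (6) of this interval is $\tau(1+O(1/n))$. Hence $k(b)-k(a)$ alternates in sign at $2n$ points, with modulus at least $c\tau^{2n}/n$. We choose the sign of $w$ so that the first value is negative. A distant cutoff of $\alpha$ makes $\bar s$ finite. ∎

If the peak moves repeatedly from below $a$ to above $b$, the two stocks must therefore be almost equal at one of the rates involved.

The next result explains why repeated reversals do not appear with exponential productivity. Its proof is the usual argument behind Descartes' rule.

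**Proposition 4.2** *Let investment be reversible and let $\alpha>0$ on $[0,\bar s)$. Suppose that $\alpha$ is log-concave, or that $\bar s=\infty$ and $\alpha$ is log-convex. Then $k(b)-k(a)$ changes sign at most twice as $\rho$ varies. In particular, a regular technology of this kind has at most one reversal.*

**Proof.** Take $\lambda=1$. By (1) and (2), the function $f(r)=k(b)-k(a)$ differs by a constant from $\hat h(r)$, where
$$h(t)=\int\alpha(\sigma+t)\,d\omega(\sigma).$$
The signed measure $\omega$ does not depend on $r$. It is negative on $[0,a]$ and positive on $(a,b]$.

If $\alpha$ is log-concave, then $h(t)/\alpha(a+t)$ is nonincreasing while $a+t<\bar s$, and $h\le0$ afterwards. If $\alpha$ is log-convex, the ratio is nondecreasing. In both cases $h$ changes sign at most once.

If $h$ does not change sign, $f$ is monotone. If it changes sign at $t_0$, then
$$e^{rt_0}f'(r)=-\int_0^\infty te^{-r(t-t_0)}h(t)\,dt$$
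is monotone in $r$. So $f'$ changes sign at most once, and $f$ at most twice. Two reversals would require three changes of sign. ∎

The hypothesis says that the rate of quality depreciation $-\alpha'/\alpha$ is monotone. It is not enough for this rate to be nearly constant. Before the final cutoff, the examples of Theorem 3.2(i) have a rate arbitrarily close to $1$.

## 5 Investment irreversibility

Under irreversibility the firm stops buying each vintage at its own break-even rate. The stock is then convex in $\rho$, but it need not be analytic. The extremal problem has an exact solution, in terms of the Chebyshev polynomials defined by $T_j(\cosh x)=\cosh jx$.

**Theorem 5.1** *Let investment be irreversible. Fix $\lambda$, $\mu$, $I=[\rho_-,\rho_+]$, $n\ge1$ and $M>1$. There is a technology that is regular throughout $I$ and has $n$ reversals with margin $M$ if and only if*
$$\frac{\rho_++\mu}{\rho_-+\mu}>T_{n-1}(M)^2 .\tag{7}$$
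*When (7) holds, $\bar s$ can be taken finite.*

Define $X>0$ by $\cosh^2X=r_+/r_-$. Then (7) reads $(n-1)\operatorname{arcosh}M<X$. The hyperbolic functions come from the following fact about chords.

**Lemma 5.2** *Let $F_0(r)=1/r-1/r_*$ with $r_*>0$. Let $p=r_*/\cosh^2x$ and $p'=r_*/\cosh^2x'$, where $x>x'>0$. Let $l$ be the affine function that agrees with $F_0$ at $p$ and $p'$. Then*
$$\max_{[p,p']}\frac l{F_0}=\cosh^2(x-x'),$$
*and the maximum is attained in $(p,p')$.*

**Proof.** By homogeneity take $r_*=1$. Put $A=\cosh x\cosh x'$ and $B=\sinh x\sinh x'$, so that $A-B=\cosh(x-x')$. Then
$$l(t)=\frac1p+\frac1{p'}-1-\frac t{pp'}=A^2-B^2-A^2t,$$
and hence
$$(A-B)^2F_0(t)-l(t)=\frac{(A-B-At)^2}{t}.$$
The right side is nonnegative. It vanishes at $t=1-\tanh x\tanh x'$, which lies in $(p,p')$. ∎

**Proof of Theorem 5.1.** Take $\lambda=1$.

*Necessity.* Put $r_j=\rho_j+\mu$, $r_j'=\rho_j'+\mu$ and $r_*=r_n'$. At $r_*$ we have $k(b)>k(a)$, so the firm invests at some age greater than $a$. By regularity, $u^*>0$ on $[0,a]$ at this rate, and hence at every lower rate.

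On $[r_-,r_*]$ the stock $k(a)$ therefore coincides with a positive function $F\in\mathcal L$. By Lemma A.1(i), $\Phi(y)=F(1/y)$ is concave. The stock $G(r)=k(b)$ is convex in $r$, because $v$ and $\max(u^*,0)$ are convex.

Fix $j<n$. Write $r_j'=\theta r_j+(1-\theta)r_{j+1}$, and put $\bar y=\theta/r_j+(1-\theta)/r_{j+1}$, so that $\bar y\ge1/r_j'$. Then
$$MF(r_j')\le G(r_j')\le\theta G(r_j)+(1-\theta)G(r_{j+1})\le\frac{\theta F(r_j)+(1-\theta)F(r_{j+1})}M\le\frac{\Phi(\bar y)}M .$$
Since $\Phi$ is concave and $\Phi(1/r_*)>0$, the quotient $\Phi(y)/(y-1/r_*)$ is nonincreasing for $y>1/r_*$. Write $r_j=r_*/\cosh^2x_j$ with $x_j>0$. By Lemma 5.2,
$$M^2\le\frac{\Phi(\bar y)}{\Phi(1/r_j')}\le\frac{\bar y-1/r_*}{1/r_j'-1/r_*}\le\cosh^2(x_j-x_{j+1}).$$
Summing over $j$ gives $(n-1)\operatorname{arcosh}M\le x_1-x_n<x_1\le X$.

*Sufficiency.* We first choose two target functions, and then build a technology whose stocks approximate them.

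*Step 1: the targets.* Choose $\delta>0$ with $M':=\cosh\delta>M$ and $(n-1)\delta<X$. Put
$$r_j=\frac{r_+}{\cosh^2(X-(j-1)\delta)},\qquad F_0(r)=\frac1r-\frac1{r_+}.$$
Then $r_-=r_1<\dots<r_n<r_+$. Let $G_0$ interpolate $F_0/M'$ linearly at these points and be constant on $[r_n,r_+]$. It is positive, convex and nonincreasing.

The ratio $G_0/F_0$ equals $1/M'$ at each $r_j$. By Lemma 5.2 it equals $M'$ at a point of each interval $(r_j,r_{j+1})$. It also equals $M'$ at a point of $(r_n,r_+)$, because $F_0(r_+)=0$.

Thus it is enough to find, for each $\varepsilon>0$, a number $c>0$ and a regular technology such that
$$|k(a)-cF_0|\le4c\varepsilon,\qquad |k(b)-cG_0|\le4c\varepsilon\qquad\text{on }[r_-,r_+].\tag{8}$$

*Step 2: the break-even rates.* We can write
$$G_0(r)=G_0(r_+)+\sum_{j=2}^n\omega_j\,(r_j-r)_+,\qquad\omega_j>0 .$$
For large $\Lambda_\infty>r_+$, the constant $G_0(r_+)$ is uniformly close to $\omega_\infty(\Lambda_\infty-r)$, where $\omega_\infty=G_0(r_+)/\Lambda_\infty$. Define $c$ by $c\,(\omega_2+\dots+\omega_n+\omega_\infty)=1/\mu$.

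Divide $[0,\infty)$ into consecutive intervals whose masses under $e^{-\mu t}dt$ are $c\omega_2,\dots,c\omega_n,c\omega_\infty$. Assign to them the values $r_2,\dots,r_n,\Lambda_\infty$, and smooth the jumps. This gives a smooth nondecreasing function $\Lambda:\mathbb R\to[r_-,\Lambda_\infty]$, constant for $t\le0$ and equal to $\Lambda_\infty$ for large $t$, with
$$\Big|\int_0^\infty e^{-\mu t}(\Lambda(t)-r)_+\,dt-cG_0(r)\Big|<c\varepsilon .$$

*Step 3: the technology.* Choose $L$ and a smooth nonincreasing function $\psi$, equal to $1$ on $[0,L-1]$ and to $0$ on $[L,\infty)$. Put
$$H(s,r)=\int_0^\infty(e^{-rt}-e^{-r_+t})\,\psi(s+t)\,dt .$$
We take $L$ so large that $|H(0,r)-F_0(r)|<\varepsilon$ on $[r_-,r_+]$. Next choose $\gamma$ so large that $\gamma^2\ge\max\Lambda'$ and
$$\Big|\frac{\gamma^2}{\gamma+r}-\frac{\gamma^2}{\gamma+\Lambda(t)}-(\Lambda(t)-r)\Big|<\mu c\varepsilon$$
for all $t$ and all $r\in[r_-,r_+]$.

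Let $\beta$ be smooth and constant on $[0,L]$, with $-\gamma\le\beta'/\beta\le0$ everywhere and $2\beta=e^{-\gamma s}$ for $s\ge L+1$. Then $E=e^{-\gamma s}/(2\beta)$ is nonincreasing, and $E=1$ for $s\ge L+1$.

Let $N$ and $b$ be large numbers. Let $\chi$ be a smooth nonincreasing cutoff that equals $1$ until far beyond $b$ and vanishes from $\bar s$ onward. Set
$$\alpha(s)=N\psi(s)+\gamma^2e^{-\gamma s}\chi(s),\qquad q(s)=N\int_0^\infty e^{-r_+t}\psi(s+t)\,dt+\frac{\gamma^2e^{-\gamma s}}{\gamma+\Lambda(b-s)} .$$
Both functions are nonincreasing. For the last term of $q$ this follows from $\Lambda'\le\gamma^2$. By (1),
$$u^*(s)=\frac{N\,H(s,r)}{2\beta(0)}+E(s)\Big[\gamma^2\int_0^\infty e^{-(r+\gamma)t}\chi(s+t)\,dt-\frac{\gamma^2}{\gamma+\Lambda(b-s)}\Big].$$

For $r\le r_+$ the first term is nonnegative and nonincreasing in $s$, and it vanishes for $s\ge L$. The bracket is nonincreasing in $s$. For large $b$ it is positive on $[0,L+1]$, since $\Lambda(b-s)=\Lambda_\infty>r_+$ there. Beyond that interval $E$ is constant. Hence $u^*$ is nonincreasing and $u^*(0)>0$. Also $k>0$, because $v>0$ and $u\ge0$. So the technology is regular throughout $I$.

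*Step 4: the two stocks.* Put $a=2\beta(0)c/N$. The second term of $u^*$ is bounded independently of $N$, $b$ and $\chi$. Therefore, as $N\to\infty$, the integral in (2) at age $a$ tends uniformly to $cH(0,r)$. Fix $N$ so that this integral is within $2c\varepsilon$ of $cF_0$.

Now let $b$ grow, and move the cutoff far beyond $b$. The contribution of ages in $[0,L+1]$ to $k(b)$ tends to zero. By Steps 2 and 3, the integral in (2) at age $b$ is eventually within $3c\varepsilon$ of $cG_0$.

Finally, take $\beta_0$ so large that $v<c\varepsilon$ on $I$. This proves (8). ∎

For $n\ge2$ the supremum of the margins is thus
$$\cosh\frac X{n-1}=1+\frac{X^2}{2(n-1)^2}+O(n^{-4}).$$
Suppose, for example, that $\rho+\mu$ doubles over $I$. Under irreversibility the suprema for $n=2,3,4$ are about $1.414$, $1.099$ and $1.043$. Under reversibility the margin over $1$ decays exponentially, with $\tau^2\approx1/136$. The constraint $u\ge0$ preserves the single peak at each rate, but it greatly enlarges the possible response to changes in the rate.

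## 6 Concave revenue

Following [Faggian et al., 2021], replace the revenue $Q=\int\alpha k\,ds$ by $R(Q)$, where $R$ is concave and $R'$ is Lipschitz. Investment is reversible. The stationary solution is given by (1) and (2) with $\bar\alpha$ replaced by $p\bar\alpha$, where $p=R'(Q)$; see Section 5 of that paper. There is at most one such solution, since $Q$ increases with $p$ and $R'$ is nonincreasing. Regularity and reversals are defined as before.

**Theorem 6.1** *Fix $\lambda$, $\mu$, $I=[\rho_-,\rho_+]$, $n\ge1$ and $M>1$. There are an increasing concave revenue $R$ with Lipschitz derivative and a technology, regular throughout $I$, that have $n$ reversals with margin $M$. The technology has $\bar s=\infty$ and constant $\beta$, and $\alpha$ and $q$ are positive combinations of two exponentials.*

**Proof.** Take $\lambda=1$, $2\beta=1$, $\gamma_1=2\mu$ and $\gamma_2=\mu/2$. Set
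$$\alpha(s)=Ne^{-\gamma_1s}+e^{-\gamma_2s},\qquad q(s)=\frac{Ne^{-\gamma_1s}}{r_++\gamma_1}+\frac{e^{-\gamma_2s}}{r_++\gamma_2}.$$
We first prescribe $p$ as a function of $t=r_+-r$, and construct $R$ afterwards. For a small $\omega>0$, let
$$p=1-\frac{t\,\theta(t)}{r_++\gamma_1},\qquad\theta(t)=\frac{3+\cos(\omega\log t)}4\in\Big[\frac12,1\Big],$$
with $p=1$ at $t=0$. Then $p>0$, and investment is $Nz_1e^{-\gamma_1s}+z_2e^{-\gamma_2s}$, where
$$z_i=\frac p{r+\gamma_i}-\frac1{r_++\gamma_i}=\frac t{(r+\gamma_i)(r_++\gamma_i)}\Big(1-\theta(t)\,\frac{r_++\gamma_i}{r_++\gamma_1}\Big)\ge0 .$$
Investment is thus nonnegative and nonincreasing in age. The stock is positive and equals
$$k(s)=ve^{-\mu s}+Nz_1k_1(s)+z_2k_2(s),\qquad k_i(s)=\frac{e^{-\gamma_is}-e^{-\mu s}}{\mu-\gamma_i}.$$

Put $a=e^{-3\mu b/4}$. As $b\to\infty$ we have $k_1(b)/k_1(a)\to0$ and $k_2(b)/k_2(a)\to\infty$. Fix $b>a$ so that these ratios are below $1/(2M)$ and above $2M$, respectively.

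Consider first the stock without the term $ve^{-\mu s}$, at $t>0$. Where $\theta=1$ we have $z_1=0$, so $k(b)/k(a)>2M$. Where $\theta=1/2$, the ratio $z_1/z_2$ has a positive lower bound that does not depend on $t$, $N$ or $\omega$. We can therefore fix $N$ so that $k(b)/k(a)<1/M$ at all such points.

Output is $Q=c_0v+c_1z_1+c_2z_2$, with positive constants that do not depend on $\omega$ or $\beta_0$. Since $|t\theta'|\le\omega/4$,
$$\frac{dz_1}{dt}\ge-C\omega,\qquad\frac{dz_2}{dt}\ge c-C\omega,\qquad\Big|\frac{dv}{dt}\Big|\le\frac C{\beta_0}.$$
Fix $\omega$ small. For all large $\beta_0$ we then have $dQ/dt\ge c'>0$, while $dp/dt$ is negative and bounded. So $p$ is a positive decreasing Lipschitz function of $Q$. Extend it by constants to the real line, and let $R$ be a primitive. The prescribed path then consists of the stationary solutions for $R$.

The points where $\theta=1/2$ and those where $\theta=1$ alternate infinitely often as $t\to0$. Select $2n$ of them in the order required by Definition 2.3. If $\beta_0$ is large enough, the term $ve^{-\mu s}$ does not affect the strict inequalities at these points. ∎

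This productivity profile is log-convex. With linear revenue, Proposition 4.2 would allow it at most one reversal.

## 7 Conclusions

The hypotheses that give a single-peaked stock do not determine how its peak responds to impatience. Any continuous response can be approximated. A general restriction on the number of reversals needs a further assumption, such as a monotone rate of quality depreciation.

With linear revenue, the model does restrict the size of repeated reversals. Their margin over $1$ is exponentially small under reversible investment, and they obey the exact condition (7) under irreversibility. Concave revenue removes the restriction.

The examples are extremal constructions, and some of them use ages and costs of very different magnitudes. Two questions remain open: whether the shift $L$ in Theorem 3.2(ii) is necessary, and how to close the factor $n$ between the bounds of Theorem 4.1.

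## A Appendix

**Lemma A.1** *Let $F\in\mathcal L$.*

*(i) $F$ is convex and nonincreasing on $(0,\infty)$, and $y\mapsto F(1/y)$ is concave.*

*(ii) For $x>0$ and $\operatorname{Re}z>0$,*
$$|F(z)-F(x)|\le\frac{4\,|z-x|\,|z+x|}{|z|}\,|F'(x)| .$$

**Proof.** Write $F=\hat h-c$. Convexity and monotonicity follow from $h\ge0$. Moreover,
$$\frac d{dy}F(1/y)=\int_0^\infty te^{-t}h(ty)\,dt$$
is nonincreasing in $y$. This proves (i).

For (ii), Fubini's theorem gives
$$\frac{F(x)-F(z)}{z-x}=\hat h_1(z),\qquad h_1(t)=\int_0^\infty e^{-x\sigma}h(t+\sigma)\,d\sigma,$$
and $\hat h_1(x)=|F'(x)|$. So we must show that $|z\hat h_1(z)|\le4|z+x|\,\hat h_1(x)$.

The function $h_1$ is nonnegative and nonincreasing, so it is a positive mixture of indicators of intervals $[0,L)$ with $L\le\infty$. It is enough to treat one such indicator. For it,
$$|z\hat h_1(z)|\le\min(2,|z|L),\qquad \hat h_1(x)\ge\tfrac12\min(1/x,L).$$
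The quotient is at most $\max(4x,2|z|)\le4|z+x|$. ∎

**Lemma A.2** *Let $J\subset\mathbb R$ be compact and let $U\subset(0,\infty)$ be a nonempty open interval. The transforms $\hat w$, with $w\in C_c^\infty(U)$, are dense in $C(J)$.*

**Proof.** Suppose that a finite signed measure $\omega$ on $J$ annihilates them. Then the entire function $t\mapsto\int e^{-zt}d\omega(z)$ vanishes on $U$, and hence everywhere. All moments of $\omega$ vanish, so $\omega=0$. The claim follows from the Hahn–Banach theorem. ∎

The following two results are classical.

**Theorem A.3** ([Walsh, 1935]) *Let $E\subset\mathbb C$ be compact with connected complement, and let $f$ be holomorphic near $E$. There are $C>0$, $\theta<1$ and polynomials $P_d$ of degree at most $d$ such that $|f-P_d|\le C\theta^d$ on $E$.*

**Theorem A.4** (Zolotarev; see [Akhiezer, 1990, Beckermann and Townsend, 2017]) *Let $J\subset(0,\infty)$ be a nondegenerate compact interval. Define $\tau$ by (6) with $\ell=\min J/\max J$. For each $d\ge1$ there are $z_1,\dots,z_d\in J$ such that*
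$$B_d(z)=\prod_{j=1}^d\frac{z-z_j}{z+z_j}$$
*satisfies $\tau^d\le\max_J|B_d|\le2\tau^d$. It attains this maximum modulus, with alternating signs, at $d+1$ points of $J$.*

We have $|B_d|\le1$ on the closed right half-plane. By Fourier inversion on the imaginary axis, there is a real function $p_d\in C^2(\mathbb R)$ that vanishes for $t\le0$ and satisfies
$$\hat p_d(z)=\frac{B_d(z)}{(1+z)^4},\qquad |p_d|\le\frac14,\qquad |p_d'|\le\frac14 .\tag{9}$$
Indeed, $|p_d^{(j)}|\le\frac1{2\pi}\int_{\mathbb R}|y|^j(1+y^2)^{-2}dy$ for $j\le2$.
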